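# The Price of Not Knowing Which Users Share a Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can estimate preferences more accurately by weighting each user's ratings with a precision matrix shared within a group of users. The efficiency theory for this method assumes that every user's matrix is known. In practice the user's group must be inferred from the same ratings, and we determine how much this can cost.

Suppose that errors are Gaussian, each user gives at most $k$ ratings, and group labels are independent of the design. Each group has probability at least $1/N$, and the number of users tends to infinity with the model fixed. For each fixed $k\ge2$, the worst-case ratio of the best asymptotic variance without labels to that with labels has exact order $(N/\log N)^{4/3}$. The ratio is at most $(2N)^{4/3}$ for every $k$, and its worst-case order is only $N^{1/3}$ for diagonal precision matrices. We also construct a three-item model in which known precision matrices beat ordinary least squares by a factor of order $(N/\log N)^{4/3}$, while no estimator without labels improves its local asymptotic minimax risk by more than one percent.

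## Chapter 1. Introduction

Recommender systems predict ratings by combining information across users. Ratings given by one user are often correlated, and the correlations may differ among users. The thesis [1] therefore considers the model

$$
r_{ij}=x_i^T\alpha_j+y_j^T\beta_i+\epsilon_{ij},\qquad \epsilon_i\sim \mathcal N(0,\Omega_i^{-1}),
\tag{1.1}
$$

in which the preference vectors and the precision matrices are both clustered. Theorem 3.4.1 of [1] obtains the generalized least squares variance when all the $\Omega_i$ are known. Its Corollaries 3.4.3 and 3.4.4 conclude that using the correlations improves estimation and prediction.

That theorem lets the grouping of the means be unknown, at no asymptotic cost. The natural improvement would let the grouping of the precision matrices be unknown as well, as it is in the algorithm of [1]. The two groupings behave differently. Additional users help to estimate the list of matrices, but they do not reveal which matrix belongs to a user with only a few ratings.

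We find the exact worst-case cost of dropping the assumption. With $N$ equally likely groups and a fixed number $k\ge2$ of ratings per user, the variance must be allowed to increase by a factor of order

$$
(N/\log N)^{4/3},
$$

and this factor always suffices. The lower bound applies to every estimator, even one that is given the list of matrices and the grouping of the means. The factor grows faster than $N$. In the worst case, labels for a vanishing fraction of the users are therefore worth more than the entire unlabelled sample.

Chapter 2 reviews earlier work. Chapter 3 gives the model, the construction and the results. Chapter 4 discusses their scope, and Appendix A contains the proofs.

## Chapter 2. Three Kinds of Earlier Results

Three lines of work bear on the problem.

- **Efficiency with incidental parameters.** Estimating a common mean under unequal unknown variances goes back to Neyman and Scott [11]. The relevant bound is the Fisher information of a mixture, and symmetry makes it attainable [2, 3]. Proposition 3.1.1 is a version of this classical theory.

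- **Information of Gaussian mixtures.** Let $f=\sum_g p_g\phi_g$, where $\phi_g$ is the $\mathcal N(0,\Omega_g^{-1})$ density. Put
$$
\mathcal I=\int\frac{\nabla f\,\nabla f^T}{f},\qquad
\mathcal J=\sum_gp_g\Omega_g,\qquad
\bar\Sigma=\sum_gp_g\Omega_g^{-1}.
$$
Eskenazis and Gavalakis [8, Corollary 6 and (16)] give
$$
\bar\Sigma^{-1}\preceq\mathcal I\preceq\mathcal J.
\tag{2.1}
$$
Our main theorem reverses the second inequality, with the optimal dependence on the smallest weight in each fixed dimension $k\ge2$.

- **Entangled mean estimation.** Here observations share a mean and have unknown covariances [5]. Suppose that a fraction $p$ of $n$ scalar observations have variance at most one. When $p$ is not too small, the optimal squared error is $p^{-4/3}/n$ up to logarithmic factors, by Liang and Yuan [10] and Compton and Valiant [6]. Diakonikolas et al. [7] extend this to high dimensions. For spherical covariances, [6] nearly attains the known-variance rate already in dimension two.

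The third line is the closest, and the exponent $4/3$ for a single accurate group comes from it. An estimator given the labels has squared error at most $1/(pn)$ in that problem, so the resulting gap is $p^{-1/3}$, or $N^{1/3}$ when $p=1/N$. Our construction hides $N/2$ accurate groups simultaneously, which enlarges the gap by almost a factor of $N$. To our knowledge, neither this rate nor the matching upper bound has been obtained before.

## Chapter 3. Efficiency without Group Labels

Throughout, $c$ and $C$ denote positive absolute constants, and $N\ge2$ is an integer.

### 3.1 Model Specification

Once the grouping of the means is given, (1.1) is a linear model with a condensed design, as in Section 3.4.2 of [1]. We take the users to be independent and identically distributed.

User $i$ rates a set $S_i$ of at most $k$ items and has an $|S_i|\times q$ design matrix $Z_i$. The pair $(S_i,Z_i)$ takes finitely many values, and $E[Z^TZ]$ is nonsingular. An unobserved label $g_i$ is independent of $(S_i,Z_i)$ and equals $g$ with probability $p_g\ge1/N$. Given these variables,

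$$
r_i=Z_i\gamma+\epsilon_i,\qquad
\epsilon_i\sim \mathcal N(0,\Omega_{g_i,S_i}^{-1}),\qquad i=1,\dots,n.
\tag{3.1}
$$

The matrices $\Omega_{g,S}$ are arbitrary positive definite matrices. This covers both submatrices of a full precision matrix and inverses of submatrices of a full covariance matrix. The model stays fixed as $n\to\infty$.

Let $f_S$, $\mathcal I_S$, $\mathcal J_S$ and $\bar\Sigma_S$ be the quantities of Chapter 2 for the item set $S$. For estimating $w^T\gamma$ with $w\ne0$, define

$$
\begin{aligned}
V_{\rm or}&=w^T\big(E[Z^T\mathcal J_SZ]\big)^{-1}w,\\
V_*&=w^T\big(E[Z^T\mathcal I_SZ]\big)^{-1}w,\\
V_{\rm ind}&=w^T(E[Z^TZ])^{-1}E[Z^T\bar\Sigma_SZ]\,(E[Z^TZ])^{-1}w.
\end{aligned}
$$

The oracle variance $V_{\rm or}$ and the independence variance $V_{\rm ind}$ are the limits of $n$ times the variances in Theorems 3.4.1 and 3.4.2 of [1]. The next proposition identifies $V_*$ as the best variance available without labels.

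**Proposition 3.1.1.** *In model (3.1) the following hold.*

1. *Let $\hat\theta_n$ be any estimator based on $(S_i,Z_i,r_i)_{i\le n}$, possibly using all the $p_g$ and $\Omega_{g,S}$. For every $\gamma_0$,*
$$
\lim_{h\to\infty}\liminf_{n\to\infty}\ \sup_{\|\gamma-\gamma_0\|\le h/\sqrt n} nE_\gamma(\hat\theta_n-w^T\gamma)^2\ge V_*.
$$
2. *There is an estimator with $\sqrt n\,w^T(\hat\gamma-\gamma)\Rightarrow \mathcal N(0,V_*)$. Besides the data, it uses only $N$ and positive lower and upper bounds on the eigenvalues of the $\Omega_{g,S}$.*
3. *$V_{\rm or}\le V_*\le V_{\rm ind}$.*

Thus not knowing the list of matrices has no further asymptotic cost. We measure the cost of not knowing the labels by

$$
\Lambda(N,k)=\sup V_*/V_{\rm or},
$$

where the supremum is over all models (3.1) and all $w\ne0$.

### 3.2 Construction

We describe a least favourable model with two items. For large $N$, set

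$$
L=\frac{N}{100\log N},\qquad s=L^{2/3},\qquad N'=\lfloor N/2\rfloor,\qquad e_\vartheta=(\cos\vartheta,\sin\vartheta)^T.
$$

Take $N$ groups of probability $1/N$, of three kinds.

1. For each $\vartheta=\pi g/N'$, $1\le g\le N'$, one group has precision matrix
$$
\Omega_\vartheta=L^{-2}\,\mathrm{Id}+(1-L^{-2})e_\vartheta e_\vartheta^T.
$$
2. For each integer $0\le j\le\log_2s$, exactly $\lfloor2^{-j/2}N/16\rfloor$ groups have covariance $\mathrm{diag}(s^2,4^j)$. There are fewer than $N/4$ of these groups in total.
3. The remaining groups, at least $N/4$ of them, have covariance $2L^2\,\mathrm{Id}$.

A group of the first kind is concentrated near a segment of length $L$ and width one, so a labelled user gives one accurate linear measurement. Without labels the segments blend into a smooth radial density. Most of its information comes from a fraction $1/L$ of the users, whose errors lie near the origin. The second kind hides these users along the first coordinate. The third kind absorbs the small error caused by using finitely many angles.

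### 3.3 Theoretical Results

We first bound the information carried by one group. This is a Fisher information form of the scalar rate in [6], transferred to any dimension by projection.

**Lemma 3.3.1.** *For every finite mixture of centered nondegenerate Gaussians and every group $g$, we have $\Omega_g\preceq(2/p_g)^{4/3}\,\mathcal I$.*

The next theorem shows that many groups cannot all come close to equality in this bound.

**Theorem 3.3.2.** *Every mixture of centered nondegenerate Gaussians on $\mathbb R^k$ with all weights at least $1/N$ satisfies*

$$
\mathcal J\preceq\min\Big\{2N,\ \frac{CkN}{\log N}\Big\}^{4/3}\,\mathcal I.
$$

No condition on the eigenvalues is needed. For fixed $k\ge2$, neither the exponent nor the logarithm can be improved.

**Theorem 3.3.3.** *For all sufficiently large $N$, the mixture of Section 3.2 satisfies*

$$
\mathcal J\succeq\tfrac16\,\mathrm{Id},\qquad
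\mathcal I_{11}\le C\Big(\frac{\log N}{N}\Big)^{4/3}.
$$

**Corollary 3.3.4.** *For all $N\ge2$ and $k\ge2$,*

$$
c\Big(\frac N{\log N}\Big)^{4/3}\le\Lambda(N,k)\le\min\Big\{2N,\ \frac{CkN}{\log N}\Big\}^{4/3}.
$$

*The lower bound already holds for $N$ equally likely groups and two items, when one item mean is to be estimated.*

The loss is much smaller when ratings are uncorrelated within each group.

**Proposition 3.3.5.** *If all the $\Omega_g$ are diagonal and all weights are at least $1/N$, then $\mathcal J\preceq11N^{1/3}\mathcal I$ in every dimension. There is such a mixture on $\mathbb R$ with $\mathcal J\ge N^{1/3}\mathcal I/6$.*

**Remark 3.3.6.** The repeated matrices of Section 3.2 can be made distinct without changing the order of the loss. With three items, the same order occurs when all items have the same variance in all groups, so that the groups differ only in their correlations.

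### 3.4 Limits to the Advantage of Precision Matrices

Corollary 3.4.3 of [1] compares $V_{\rm or}$ with $V_{\rm ind}$. This gain can be very large while almost none of it is available without labels.

**Corollary 3.4.1.** *Let $0<\varepsilon\le1$ and let $N$ be sufficiently large. There is a model (3.1) with $N$ equally likely groups, in which every user rates three items with a common unknown mean, such that*

$$
\frac{V_{\rm ind}}{V_{\rm or}}\ge c\,\varepsilon\Big(\frac N{\log N}\Big)^{4/3}
\qquad\text{and}\qquad
\frac{V_{\rm ind}}{V_*}\le1+\varepsilon.
$$

*Conversely, every model (3.1) with $V_{\rm ind}\le2V_*$ satisfies $V_{\rm ind}/V_{\rm or}\le C(kN/\log N)^{4/3}$.*

For fixed $k\ge3$, the order $(N/\log N)^{4/3}$ is therefore the threshold above which an oracle gain guarantees that some estimator without labels halves the variance.

## Chapter 4. Conclusion and Discussion

For a fixed number $k\ge2$ of ratings per user, the efficiency result of [1] extends to unknown precision groups with a worst-case loss of exact order $(N/\log N)^{4/3}$. This does not contradict its Theorem 3.4.1, which assumes the matrices known. It shows how far that assumption can be removed by any method.

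Our results concern the worst case, with $n\to\infty$ before $N\to\infty$. For each $N$ the examples satisfy the eigenvalue condition (3.52) of [1], but their condition numbers grow with $N$. Some growth in the range of eigenvalues is necessary, since (2.1) gives $\mathcal J\preceq(d_2/d_1)\mathcal I$ when all eigenvalues lie in $[d_1,d_2]$.

When $k$ grows with $N$, Corollary 3.3.4 still determines the exponent $4/3$, but it leaves a gap of order at most $(\log N)^{4/3}$. We do not know whether the factor $k$ in Theorem 3.3.2 can be removed.

## Appendix A. Proofs

We use two elementary facts. First, $v^T\mathcal Iv$, $v^T\Omega_gv$ and $v^T\bar\Sigma^{-1}v$ are unchanged when the same invertible linear map is applied to the error vector and to $v$. Second, for positive smooth functions $h_l$ and any directional derivative $\partial$, the Cauchy–Schwarz inequality gives

$$
\frac{(\sum_l\partial h_l)^2}{\sum_lh_l}\le\sum_l\frac{(\partial h_l)^2}{h_l}.
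\tag{A.1}
$$

By (A.1) and dominated convergence, $\mathcal I$ is continuous in the weights and the positive definite matrices $\Omega_g$.

### A.1 Technical details for section 3.1

**Proof of Proposition 3.1.1.** Put $\psi_S=-\nabla\log f_S$. The conditional density $f_S(r-Z\gamma)$ is positive and smooth, with score $Z^T\psi_S(\epsilon)$. The information $\mathbb I=E[Z^T\mathcal I_SZ]$ does not depend on $\gamma$, and it is finite and nonsingular by (2.1). Hence the model is differentiable in quadratic mean [13, Lemma 7.6]. Statement 1 is the local asymptotic minimax theorem for such models [13, Theorem 8.11], with squared loss.

For statement 2 we use the sample splitting of [2]. Compute least squares residuals from the first $n_1=\lfloor\sqrt n\rfloor$ users. For each $S$, consider the mixtures of $N$ centered Gaussians whose matrices obey the eigenvalue bounds. Let $\hat f_S$ be one closest to the empirical law of the residuals with item set $S$, in the bounded Lipschitz metric.

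Almost surely $\hat f_S\to f_S$ weakly. The parameter set is compact and every limit of the parameters represents $f_S$. Thus $\hat f_S$ and its derivatives converge pointwise, and its information matrix converges to $\mathcal I_S$.

The function $\hat\psi_S=-\nabla\log\hat f_S$ and its first two derivatives are bounded by a fixed polynomial. By dominated convergence, $\hat\psi_S\to\psi_S$ and $D\hat\psi_S\to D\psi_S$ in $L^2(f_S)$. Also $\hat\psi_S$ is odd, so it has mean zero under $f_S$.

Let $\tilde\gamma$ be the least squares estimator from all users, and let $\hat{\mathbb I}$ be the plug-in estimator of $\mathbb I$. Set

$$
\hat\gamma=\tilde\gamma+\hat{\mathbb I}^{-1}\frac1{n-n_1}\sum_{i>n_1}Z_i^T\hat\psi_{S_i}(r_i-Z_i\tilde\gamma).
$$

Condition on the first $n_1$ users and expand about $\gamma$. Since $\tilde\gamma-\gamma=O_p(n^{-1/2})$ and $\int (D\psi_S)f_S=\mathcal I_S$, we obtain

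$$
\hat\gamma-\gamma=\mathbb I^{-1}\frac1{n-n_1}\sum_{i>n_1}Z_i^T\psi_{S_i}(\epsilon_i)+o_p(n^{-1/2}).
$$

The central limit theorem gives statement 2.

The first inequality of statement 3 follows from (2.1). For the second, $U=w^T(E[Z^TZ])^{-1}Z^T\epsilon$ has variance $V_{\rm ind}$. Integration by parts gives $E[U\,Z^T\psi_S(\epsilon)]=w$. Hence $V_{\rm ind}\ge w^T\mathbb I^{-1}w$ by the Cauchy–Schwarz inequality. ∎

### A.2 Technical details for section 3.3

Fix $v\ne0$, and choose coordinates $(t,z)\in\mathbb R\times\mathbb R^{k-1}$ in which $v$ is the first unit vector. Write

$$
I=\int\frac{(\partial_tf)^2}f,\qquad
\omega_g=(\Omega_g)_{11},\qquad
J=\sum_gp_g\omega_g,\qquad
Q_g(b)=\mathrm{Var}_g(t-b^Tz).
$$

Let $a_g$ be the coefficient vector of the regression of $t$ on $z$ in group $g$. Then $Q_g(a_g)=1/\omega_g$. When $k=1$, the variables $z$, $b$ and $a_g$ are absent.

**Lemma A.1.** *If $T(t,z)$ is smooth and both $T$ and $\partial_tT$ are bounded, then*

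$$
(E_f\,\partial_tT)^2\le\tfrac12I^{3/2}\sup_z\int T(t,z)^2\,dt.
$$

**Proof.** Integration by parts and the Cauchy–Schwarz inequality give $(E_f\partial_tT)^2\le I\,E_fT^2$. For each $z$ we have $\sup_tf(t,z)\le\frac12\int|\partial_tf|\,dt$. Also $\iint|\partial_tf|\le I^{1/2}$. Hence $E_fT^2\le\frac12I^{1/2}\sup_z\int T^2dt$. ∎

Our test functions are built from

$$
\eta_j(y)=\frac{y^{2j+1}e^{-y^2/2}}{(2j+1)!!},\qquad j\ge0.
$$

For $Y\sim \mathcal N(0,Q)$, Gaussian integration by parts gives

$$
E\eta_j'(Y)=\frac{E[Y\eta_j(Y)]}Q=(1+Q)^{-3/2}\Big(\frac Q{1+Q}\Big)^j.
\tag{A.2}
$$

Direct integration, with the triangle inequality for the derivative, gives

$$
\|\eta_j\|_1=\frac{2(2j)!!}{(2j+1)!!}\le2,\qquad
\|\eta_j'\|_1\le2\sqrt{2\pi}<6.
\tag{A.3}
$$

**Proof of Lemma 3.3.1.** For $u>0$, apply Lemma A.1 to $T=\sqrt u\,\eta_0((t-b^Tz)/\sqrt u)$. Here $\int T^2dt=u^{3/2}\sqrt\pi/2$, and $(\sqrt\pi/4)^{1/2}<2/3$. By (A.2),

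$$
\sum_gp_g\big(1+Q_g(b)/u\big)^{-3/2}\le\tfrac23(uI)^{3/4}.
\tag{A.4}
$$

In particular,

$$
\sum_{g:\,Q_g(b)\le u}p_g\le2(uI)^{3/4}.
\tag{A.5}
$$

Taking $b=a_g$ and $u=1/\omega_g$ gives $p_g\le2(I/\omega_g)^{3/4}$. Since $v$ was arbitrary, the lemma follows. ∎

Theorem 3.3.2 needs two more lemmas. The first constructs a test function that responds mainly to Gaussians with a prescribed variance. Let $\Theta=[\arccos\frac34,\arccos\frac23]$. For $\vartheta\in\Theta$, define $u_\vartheta\in[2,3]$ by $u_\vartheta/(1+u_\vartheta)=\cos\vartheta$.

**Lemma A.2.** *For every integer $D\ge1$ there are linear combinations $\zeta_\vartheta$ of $\eta_0,\dots,\eta_{D-1}$, indexed by $\vartheta\in\Theta$, with the following properties. Write $\Phi_\vartheta(Q)=E\zeta_\vartheta'(Y)$ for $Y\sim \mathcal N(0,Q)$.*

1. *$\Phi_\vartheta\ge0$ and $\Phi_\vartheta(u_\vartheta)\ge1/8$.*
2. *For each $Q$, the average of $\Phi_\vartheta(Q)$ over $\Theta$ is at most $76D^{-1}(1+Q)^{-3/2}$.*
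3. *$\|\zeta_\vartheta\|_1\|\zeta_\vartheta'\|_1\le12\cdot9^D$.*

**Proof.** The normalized Fejér kernel

$$
\mathsf F(\theta)=\frac1D\sum_{|l|<D}\Big(1-\frac{|l|}D\Big)\cos l\theta
$$

is nonnegative, equals one at zero, and has integral $2\pi/D$ over a period. Define a polynomial $P_\vartheta(x)=\sum_{j<D}c_jx^j$ by

$$
P_\vartheta(\cos\theta)=\mathsf F(\theta-\vartheta)+\mathsf F(\theta+\vartheta).
$$

Set $\zeta_\vartheta=\sum_jc_j\eta_j$. By (A.2),

$$
\Phi_\vartheta(Q)=(1+Q)^{-3/2}P_\vartheta\big(Q/(1+Q)\big).
$$

Property 1 holds because $P_\vartheta\ge0$ on $[-1,1]$, $P_\vartheta(\cos\vartheta)\ge1$ and $u_\vartheta\le3$. Property 2 holds because $\int_0^\pi P_\vartheta(\cos\theta)\,d\vartheta=2\pi/D$ and $|\Theta|\ge1/12$.

In the Chebyshev basis, the absolute coefficients of $P_\vartheta$ sum to at most 2. By the three-term recurrence, the absolute monomial coefficients of the $l$th Chebyshev polynomial sum to at most $3^l$. Thus $\sum_j|c_j|\le3^D$, and (A.3) gives property 3. ∎

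The second lemma is a fractional version of the low-crossing matchings of Chazelle and Welzl [4].

**Lemma A.3.** *Let $a_1,\dots,a_M\in\mathbb R^d$, with $M\ge2$ and $d\ge1$. There is a probability distribution $\lambda$ on ordered pairs $g\ne h$ such that every set $\{a:a^Tz<y\}$ contains exactly one of $a_g,a_h$ with $\lambda$-probability at most $\delta=30M^{-1/d}$.*

**Proof.** We may assume $\delta<1$. Only finitely many subsets of the points are cut out, so the minimax theorem for finite games applies. It suffices to show that, for every finitely supported distribution $\mu$ of $(y,z)$, some pair is separated with $\mu$-probability at most $\delta$.

The sets $A_a=\{(y,z):y-a^Tz>0\}$ form a class of VC dimension at most $d$. Indeed, given $d+1$ points $(y_l,z_l)$, choose coefficients $c_l$, at least one positive, with $\sum c_lz_l=0$. Then $\sum c_l(y_l-a^Tz_l)$ does not depend on $a$. It would be positive if $A_a$ selected exactly the indices with $c_l>0$, and nonpositive if $A_a$ selected their complement. These two selections cannot both occur.

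Haussler's theorem [9, Corollary 1] states that a class of VC dimension at most $d$ has at most $e(d+1)(2e/\delta)^d$ members whose pairwise symmetric differences have $\mu$-measure greater than $\delta$. This bound is at most $(4e^2/\delta)^d<M$. So the required pair exists. ∎

**Proof of Theorem 3.3.2.** Averaging Lemma 3.3.1 over the groups gives $\mathcal J\preceq(2N)^{4/3}\mathcal I$. For the other bound, scale $v$ so that $J=1$, and put

$$
K=2NI^{3/4}.
$$

Then $J/I=(2N/K)^{4/3}$. It suffices to prove $K\ge c(\log N)/k$.

*Step 1: many groups have separated regressions.* Lemma 3.3.1 gives $p_g\le(K/N)\omega_g^{-3/4}$. Since $p_g\ge1/N$, it follows that

$$
\omega_g\le K^{4/3},\qquad p_g\omega_g\le K^{4/3}/N.
$$

In particular $K\ge1$. Groups with $\omega_g<1/2$ contribute at most $1/2$ to $J$. Therefore $\mathcal G_0=\{g:\omega_g\ge1/2\}$ has at least $N/(2K^{4/3})$ members.

By (A.5), for each $b$ at most $3K$ groups satisfy $Q_g(b)\le3$. Join distinct $g,h\in\mathcal G_0$ if $Q_g(a_h)\le3$ or $Q_h(a_g)\le3$. Since $Q_h(a_h)\le2$, this graph has at most $(3K-1)|\mathcal G_0|$ edges. Turán's theorem gives an independent set $\mathcal G$ of size

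$$
M\ge\frac{|\mathcal G_0|}{6K}\ge\frac N{12K^{7/3}}.
\tag{A.6}
$$

For distinct $g,h\in\mathcal G$ we have $Q_g(a_g)\le2$ and $Q_g(a_h)>3$.

We claim that $M\le e^{CK(k-1)}$. This is clear if $M=1$, which is always the case when $k=1$. Assume $M\ge2$, and apply Lemma A.3 to the points $a_g$, $g\in\mathcal G$, with $d=k-1$.

*Step 2: a test function with a large mean derivative.* Take $D=\lceil406K\rceil$ in Lemma A.2, and define

$$
H_\vartheta(b)=E_f\,\zeta_\vartheta'(t-b^Tz)=\sum_lp_l\,\Phi_\vartheta(Q_l(b)).
$$

By property 2 and (A.4) with $u=1$, the average of $H_\vartheta(b)$ over $\Theta$ is at most $76K/(3DN)\le1/(16N)$, for every $b$. We can therefore fix $\vartheta$ such that

$$
\sum_{g,h}\lambda_{gh}H_\vartheta(a_g)\le\frac1{16N}.
$$

For each pair, continuity gives a point $b_{gh}$ on the segment from $a_g$ to $a_h$ with $Q_g(b_{gh})=u_\vartheta$. Property 1 then gives $H_\vartheta(b_{gh})\ge1/(8N)$. Write $\zeta=\zeta_\vartheta$, and set

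$$
T(t,z)=\sum_{g,h}\lambda_{gh}\big[\zeta(t-b_{gh}^Tz)-\zeta(t-a_g^Tz)\big].
$$

We have shown that

$$
E_f\,\partial_tT\ge\frac1{16N}.
\tag{A.7}
$$

*Step 3: the test function is small.* For fixed $z$,

$$
T(t,z)=\int\zeta'(t-y)\sum_{g,h}\lambda_{gh}\big[\mathbf 1\{b_{gh}^Tz<y\}-\mathbf 1\{a_g^Tz<y\}\big]\,dy.
$$

A half-space that separates $a_g$ from $b_{gh}$ also separates $a_g$ from $a_h$. The inner sum therefore has absolute value at most $\delta$, so $|T|\le\delta\|\zeta'\|_1$. Also $\int|T|\,dt\le2\|\zeta\|_1$. By property 3,

$$
\sup_z\int T^2\,dt\le24\,\delta\,9^D.
$$

Combining this with (A.7) and Lemma A.1, and using $I^{3/2}=K^2/(4N^2)$, gives

$$
\frac1{256N^2}\le\frac{3K^2\delta\,9^D}{N^2}.
$$

Since $\delta=30M^{-1/(k-1)}$, $D\le407K$ and $K\ge1$, we obtain $M^{1/(k-1)}\le e^{CK}$. This proves the claim.

Finally, (A.6) gives $N\le12K^{7/3}e^{CK(k-1)}$. Hence $K\ge c(\log N)/k$. ∎

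**Proof of Theorem 3.3.3.** Let $\beta=N'/N\in[1/3,1/2]$. We have $\Omega_\vartheta\succeq e_\vartheta e_\vartheta^T$, and the average of $e_\vartheta e_\vartheta^T$ over the $N'$ angles is $\mathrm{Id}/2$. Thus $\mathcal J\succeq\mathrm{Id}/6$.

Write $x=(t,z)$, $R=\|x\|$, $\rho=\max(1,R)$ and $\kappa=1-L^{-2}$. The densities of the first kind are

$$
\phi_\vartheta(x)=\frac1{2\pi L}\exp\Big(-\frac{R^2}{2L^2}-\frac\kappa2(e_\vartheta^Tx)^2\Big).
$$

Let $F_N$ be their average over the $N'$ angles, and let $F$ be their average over all $\vartheta\in[0,\pi]$. Then $f=\beta F_N+B$, where $B$ is the weighted sum of the densities of the other two kinds.

*Step 1: the continuous average.* We have

$$
F(x)=\frac{e^{-R^2/(2L^2)}}{2\pi L}G(R),\qquad
G(R)=\frac2\pi\int_0^{\pi/2}e^{-\kappa R^2\sin^2\alpha/2}\,d\alpha.
$$

Since $2\alpha/\pi\le\sin\alpha\le\alpha$ and $1/2\le\kappa\le1$, we get $c/\rho\le G\le C/\rho$ and $|G'|\le C/\rho^2$. Therefore

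$$
F\le\frac C{L\rho},\qquad \|\nabla\log F\|\le\frac C\rho+\frac R{L^2}.
\tag{A.8}
$$

*Step 2: discretization.* We use the standard analytic estimate for the trapezoidal rule [12]. For fixed $x$, both $\phi_\vartheta(x)$ and $\partial_t\phi_\vartheta(x)$ are entire in $\vartheta$ and have period $\pi$.

On the strip $|\mathrm{Im}\,\vartheta|\le1/(3L)$ we have $|\mathrm{Im}(e_\vartheta^Tx)|\le R/(2L)$. Hence $\mathrm{Re}[(e_\vartheta^Tx)^2]\ge-R^2/(4L^2)$, and on this strip

$$
|\phi_\vartheta(x)|\le e^{-3R^2/(8L^2)},\qquad
|\partial_t\phi_\vartheta(x)|\le Re^{-3R^2/(8L^2)}.
$$

Shifting the contour bounds the Fourier coefficients of $e^{2il\vartheta}$ by these quantities times $e^{-2|l|/(3L)}$. The difference between the discrete and continuous averages is the sum of the coefficients with $l$ a nonzero multiple of $N'$. Since $2N'/(3L)\ge22\log N$,

$$
|F_N-F|\le N^{-20}e^{-3R^2/(8L^2)},\qquad
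|\partial_t(F_N-F)|\le N^{-20}Re^{-3R^2/(8L^2)}.
\tag{A.9}
$$

*Step 3: lower bounds on $f$.* The groups of the third kind give

$$
B\ge\frac{e^{-R^2/(4L^2)}}{16\pi L^2}\ge|F_N-F|.
\tag{A.10}
$$

Thus $f\ge\beta F$ as well as $f\ge B$.

If $R\le s$, put $j=\lfloor\log_2\rho\rfloor$. The groups with covariance $\mathrm{diag}(s^2,4^j)$ have total weight at least $2^{-j/2}/32$. Since $|t|\le s$ and $|z|\le2^{j+1}$, their density at $x$ is at least $c/(s2^j)$. Therefore

$$
f(x)\ge\frac c{s\rho^{3/2}}\qquad(R\le s).
\tag{A.11}
$$

*Step 4: the information.* We have

$$
\frac{\mathcal I_{11}}3\le\int\frac{(\partial_tB)^2}B+\int\frac{(\partial_t(F_N-F))^2}B+\int\frac{\beta^2(\partial_tF)^2}f.
$$

Each component of $B$ has a precision matrix whose $(1,1)$ entry is at most $s^{-2}$. By (A.1), the first integral is at most $s^{-2}$. By (A.9) and (A.10), the second is at most $CN^{-40}L^6$.

Split the third integral at $R=s$. Outside the disc, use $f\ge\beta F$, (A.8) and $\int R^2F=1+L^2$ to obtain

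$$
\int_{R>s}\frac{\beta^2(\partial_tF)^2}f\le\frac C{s^2}+\frac{2(1+L^2)}{L^4}\le\frac {C}{s^2}.
$$

Inside the disc, $R/L^2\le1/\rho$, so $|\partial_tF|\le C/(L\rho^2)$. By (A.11),

$$
\int_{R\le s}\frac{\beta^2(\partial_tF)^2}f\le\frac{Cs}{L^2}\int_{\mathbb R^2}\rho^{-5/2}\,dx\le\frac{Cs}{L^2}.
$$

With $s=L^{2/3}$, these bounds give $\mathcal I_{11}\le CL^{-4/3}$. ∎

**Proof of Corollary 3.3.4.** For the upper bound, apply Theorem 3.3.2 to each item set $S$, multiply by $Z^T$ and $Z$, take expectations and invert.

For the lower bound, use the mixture of Section 3.2 with $Z=\mathrm{Id}$ and $w=(1,0)^T$. Then $V_{\rm or}\le6$ and $V_*=(\mathcal I^{-1})_{11}\ge1/\mathcal I_{11}$, so Theorem 3.3.3 applies for large $N$. The remaining values of $N$ are covered by $V_*\ge V_{\rm or}$, after decreasing $c$. ∎

**Proof of Proposition 3.3.5.** The density is even in each coordinate, so $\mathcal I$ and $\mathcal J$ are diagonal. It suffices to treat a coordinate direction. There $Q_g(0)=1/\omega_g$ for every $g$. By (A.5) and Lemma 3.3.1,

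$$
J=\int_0^\infty\sum_{g:\,\omega_g\ge x}p_g\,dx
\le\int_0^{(2N)^{4/3}I}2(I/x)^{3/4}\,dx
=8(2N)^{1/3}I.
$$

The example is of the two-variance type used in [10]. Let $f=(1-1/N)\phi+\phi_\sigma/N$, where $\phi$ and $\phi_\sigma$ are centered Gaussian densities with standard deviations $1$ and $\sigma=N^{-2/3}$. Then $J\ge N^{1/3}$, while

$$
I\le2+\frac4{N^2}\int\frac{(\phi_\sigma')^2}\phi\le2+\frac4{N^2\sigma^3}=6.\qquad∎
$$

**Proof of Remark 3.3.6.** The first assertion follows from the continuity of $\mathcal I$ and $\mathcal J$.

For the second, let $(y_1,y_2)$ have the covariance $\Sigma_g$ of group $g$ in Section 3.2. For large $h$, adjoin a jointly Gaussian standard normal variable $\xi$ with $\mathrm{Cov}_g(\xi,y_j)=-(\Sigma_g)_{jj}/(2h)$. Every coordinate of

$$
(h\xi+y_1,\ h\xi+y_2,\ h\xi)
$$

has variance $h^2$ in every group. This vector is the image of $(y_1,y_2,\xi)$ under an invertible map that does not depend on $g$. As $h\to\infty$, the covariance of $(y_1,y_2,\xi)$ tends to $\mathrm{diag}(\Sigma_g,1)$. By invariance and continuity, for large $h$ some direction $v$ has $v^T\mathcal Jv/v^T\mathcal Iv\ge c(N/\log N)^{4/3}$. Take $Z=v$. ∎

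### A.3 Technical details for section 3.4

**Proof of Corollary 3.4.1.** Let $I_0$ be the value of $\mathcal I_{11}$ in Theorem 3.3.3. Add to that mixture a third coordinate, independent and standard normal in every group. For $v=(\sqrt{\varepsilon/I_0},\,0,\,1)^T$, the enlarged mixture satisfies

$$
v^T\mathcal Iv=1+\varepsilon,\qquad
v^T\mathcal Jv\ge\frac\varepsilon{6I_0},\qquad
v^T\bar\Sigma^{-1}v\ge1.
$$

Apply $\bar\Sigma^{-1/2}$, followed by a rotation and a scaling that send the image of $v$ to $(1,1,1)^T$. The three quadratic forms are unchanged, and the pooled covariance becomes a multiple of the identity.

Take $Z=(1,1,1)^T$ and $w=1$. Since the pooled covariance is a multiple of the identity, $V_{\rm ind}=1/(v^T\bar\Sigma^{-1}v)$. Hence

$$
V_*=\frac1{1+\varepsilon}\le V_{\rm ind}\le1,\qquad
V_{\rm or}\le\frac{6I_0}\varepsilon.
$$

Theorem 3.3.3 now gives both asserted inequalities. The converse follows from Corollary 3.3.4, since $V_{\rm ind}\le2V_*$ implies $V_{\rm ind}/V_{\rm or}\le2\Lambda(N,k)$. ∎
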